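\documentclass[11pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb P}
\newcommand{\ER}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Fc}{\mathcal F}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{Mixing of vertex-weighted exponential\\ random graphs without burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\dedicatory{\rm }

\begin{abstract}
Vertex-weighted exponential random graphs describe networks in which ties are formed according to attributes of the vertices. DeMuse, Easlick, and Yin showed that the Glauber dynamics for this model on $n$ vertices has mixing time $\Theta(n\log n)$ at high temperature and $e^{\Omega(n)}$ at low temperature. We give a short, self-contained proof. An explicit change of variable makes the drift of the magnetization linear in the whole high temperature phase, and both bounds of order $n\log n$ follow from this one identity, with no burn-in period. Slow mixing follows from a comparison with independent spins. Lastly, we recover the $O(n^{3/2})$ burn-in bound along the critical curve and show that the mixing time there is $\Theta(n^{3/2})$.
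\end{abstract}

\maketitle

\section{Introduction}
\label{intro}
An exponential random graph weights a network by its counts of small subgraphs, and is usually sampled by running a Markov chain. In the vertex-weighted model of DeMuse, Easlick, and Yin \cite{DEY}, each vertex is either willing or unwilling to form ties, and all willing vertices are joined to each other. Their main result is that the speed of the Glauber dynamics is decided by the fixed points of a single function $\lambda$. A unique fixed point of slope less than $1$ gives mixing in $\Theta(n\log n)$ steps, while two fixed points of slope less than $1$ make the mixing exponentially slow.

The difficulty in the first case is that the slope of $\lambda$ may exceed $1$ away from the fixed point. There the Hamming distance between coupled configurations tends to grow. Following the scheme of Bhamidi et al.\ \cite{BBS}, the proof in \cite{DEY} begins with a burn-in period, in which exponential moment estimates bring the chain near the fixed point and hold it there. Path coupling is then applied locally. The lower bound needs a further argument through the spectral gap and coupon collecting. Work on related models also treats a neighborhood of equilibrium separately. Samanta et al.\ \cite{SMZ} use the same burn-in for the $p$-spin Curie--Weiss model, and aggregate path coupling \cite{KO} relies on a large deviation principle for the stationary measure. Jonasson \cite{J} obtains the sharper conclusion of cutoff for a broad class of mean-field chains, through successive stages of descent and confinement, tracking of the mean, and coalescence. See also Barbour et al.\ \cite{BBL}.

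We avoid this division into stages by changing the coordinate in which the magnetization is measured. In the new coordinate the monotone coupling contracts at every step and from every ordered pair of states. The principles involved are known. Contraction of a birth-and-death chain in a distance $|F(x)-F(y)|$ is due to Chen \cite{C}; see Chafa\"{\i} and Joulin \cite{CJ}, and Salez \cite{S} for general monotone chains. The use of one monotone eigenfunction for both mixing bounds is due to Wilson \cite{W}, and Nam and Nestoridi \cite{NN} extended his lower bound to approximate eigenfunctions. Our observation is that a suitable $F$, independent of $n$, can be written down throughout the high temperature phase. It is the classical linearizing coordinate, or Koopman eigenfunction \cite{MK}, of the equation $\dot c=\lambda(c)-c$.

\subsection{The model}
\label{model}
A configuration is an element $X$ of $\Xc=\{0,1\}^n$. We call $X(i)$ the spin at vertex $i$ and put $\omega(X)=\sum_i X(i)$. The associated graph has $\binom{\omega(X)}{2}$ edges and $\binom{\omega(X)}{3}$ triangles.

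\begin{definition}
For parameters $\alpha_1,\alpha_2\ge0$ and $0<p<1$, let $\pi$ be the probability measure on $\Xc$ with
\[
\pi(X)\propto\exp\left(\frac{\alpha_1}{n}\binom{\omega(X)}{2}+\frac{\alpha_2}{n^2}\binom{\omega(X)}{3}\right)p^{\omega(X)}(1-p)^{n-\omega(X)}.
\]
\end{definition}

Throughout, the parameters are fixed, $n$ is large, and constants depend on the parameters only. Define the analytic function $q:\R^2\to(0,1)$ by
\[
q(c,h)=\frac{p\exp\left(\alpha_1c+\frac{\alpha_2}{2}c(c-h)\right)}{p\exp\left(\alpha_1c+\frac{\alpha_2}{2}c(c-h)\right)+1-p}.
\]
Under $\pi$, the conditional probability of spin $1$ at $i$ given the other spins is
\[
P_+(X,i)=q(S/n,1/n),\qquad\text{where } S=\omega(X)-X(i).
\]
To run the Glauber dynamics, take independent uniform variables $I_t\in\{1,\dots,n\}$ and $U_t\in[0,1]$ for $t\ge1$. Obtain $X_t$ from $X_{t-1}$ by setting the spin at $I_t$ to $1$ if $U_t\le P_+(X_{t-1},I_t)$ and to $0$ otherwise. This chain has stationary distribution $\pi$. We write $\Fc_t$ for the history up to time $t$.

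Using the same $(I_t,U_t)$ for all initial states gives the monotone coupling. It preserves the coordinatewise order, because $P_+$ is non-decreasing in the integer $S$. In particular every copy stays between the copies $X_t^-$ and $X_t^+$ started from all zeros and from all ones.

\subsection{Mixing time}
Let $d(t)=\max_X\|\PR_X(X_t\in\cdot)-\pi\|_{\mathrm{TV}}$, which is non-increasing in $t$, and let $\tmix=\min\{t:d(t)\le1/4\}$. See \cite{LPW} for background. Since a stationary copy also lies between $X_t^-$ and $X_t^+$,
\begin{equation}\label{upper}
d(t)\le\PR(X_t^+\ne X_t^-).
\end{equation}
In the other direction, for any $X,Y\in\Xc$ and $A\subseteq\Xc$, the triangle inequality gives
\begin{equation}\label{lower}
2d(t)\ge1-\PR_X(X_t\notin A)-\PR_Y(X_t\in A).
\end{equation}

\subsection{Normalized magnetization}
Put $c(X)=\omega(X)/n$, $c_t=c(X_t)$, and $c_t^\pm=c(X_t^\pm)$. With $h=1/n$, the magnetization moves from $c$ to $c+h$ and to $c-h$ with respective probabilities
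\[
P_u(c,h)=(1-c)\,q(c,h)\qquad\text{and}\qquad P_d(c,h)=c\,\bigl(1-q(c-h,h)\bigr),
\]
and otherwise stays at $c$. Set $\lambda(c)=q(c,0)$, a non-decreasing function on $[0,1]$. Then
\begin{equation}\label{lam}
P_u(c,0)-P_d(c,0)=\lambda(c)-c\qquad\text{and}\qquad P_+(X,i)=\lambda(c(X))+O(1/n).
\end{equation}

\subsection{Phase classification}
We use the phases of \cite{DEY}. The parameters lie
\begin{itemize}
\item in the \emph{high temperature phase} if $\lambda$ has exactly one fixed point $c^*$, and $\lambda'(c^*)<1$;
\item in the \emph{low temperature phase} if $\lambda$ has at least two fixed points at which $\lambda'<1$;
\item on the \emph{critical curve} if $\lambda$ has exactly one fixed point $c^*$, and $\lambda'(c^*)=1$.
\end{itemize}
The change of variable is constructed in Section \ref{linear}, and Section \ref{fast} deduces that $\tmix=\Theta(n\log n)$ at high temperature. Section \ref{slow} shows that $\tmix=e^{\Omega(n)}$ at low temperature, which completes the proof of the main result. Section \ref{critical} is independent of these and treats the critical curve.

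\section{Linearized magnetization}
\label{linear}
In this section and the next we assume high temperature and put $\kappa=1-\lambda'(c^*)\in(0,1]$.

\begin{lemma}\label{key}
There are smooth functions $F$ on $\R$ and $R$ on $\R^2$, independent of $n$, such that $F(c^*)=0$, $F'>0$, and
\begin{equation}\label{eigen}
\ER\bigl(F(c_{t+1})\mid\Fc_t\bigr)=\Bigl(1-\frac{\kappa}{n}\Bigr)F(c_t)+\frac{R(c_t,1/n)}{n^2}.
\end{equation}
\end{lemma}

\begin{proof}
As $\lambda$ maps $\R$ into $(0,1)$, it has no real fixed point other than $c^*$. Hence $c-\lambda(c)=(c-c^*)g(c)$, where $g$ is analytic, $g(c^*)=\kappa$, and $g$ has no zero. Thus $g>0$. Define
\[
F(c)=(c-c^*)E(c),\qquad E(c)=\exp\left(\int_{c^*}^c\frac{\kappa/g(s)-1}{s-c^*}\,ds\right).
\]
The integrand is analytic, since its numerator vanishes at $c^*$. Differentiating gives $F'=\kappa E/g>0$, and so
\begin{equation}\label{ode}
(\lambda(c)-c)F'(c)=-\kappa F(c).
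\end{equation}
The expected increment of $F(c_t)$ given $\Fc_t$ is $G(c_t,1/n)$, where
\[
G(c,h)=P_u(c,h)\bigl(F(c+h)-F(c)\bigr)+P_d(c,h)\bigl(F(c-h)-F(c)\bigr).
\]
This function is smooth, $G(c,0)=0$, and $\partial_hG(c,0)=-\kappa F(c)$ by (\ref{lam}) and (\ref{ode}). Taylor's formula gives $G(c,h)=-\kappa hF(c)+h^2R(c,h)$, with the smooth remainder $R(c,h)=\int_0^1(1-s)(\partial_h^2G)(c,sh)\,ds$.
\end{proof}

\section{Fast mixing at high temperature}
\label{fast}
For the upper bound, we subtract two copies of (\ref{eigen}).

\begin{theorem}\label{thmupper}
At high temperature, $\tmix\le\kappa^{-1}n\log n+O(n)$.
\end{theorem}

\begin{proof}
Since $F'>0$, compactness gives a constant $C$ with $\partial_cR(c,h)\le CF'(c)$ on $[0,1]^2$. Thus $R(y,h)-R(x,h)\le C(F(y)-F(x))$ for $0\le x\le y\le1$. By (\ref{eigen}), the non-negative quantity $D_t=F(c_t^+)-F(c_t^-)$ satisfies
\[
\ER(D_{t+1}\mid\Fc_t)\le\Bigl(1-\frac{\kappa}{n}+\frac{C}{n^2}\Bigr)D_t.
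\]
If $X_t^+\ne X_t^-$, then $c_t^+-c_t^-\ge1/n$ because the two configurations are ordered. In that case $D_t\ge m/n$, where $m=\min_{[0,1]}F'>0$. By (\ref{upper}) and Markov's inequality,
\[
d(t)\le\frac{n}{m}\,\ER(D_t)\le\frac{F(1)-F(0)}{m}\,n\exp\Bigl(-\Bigl(\frac{\kappa}{n}-\frac{C}{n^2}\Bigr)t\Bigr).
\]
The right side falls below $1/4$ at a time $\kappa^{-1}n\log n+O(n)$.
\end{proof}

For the lower bound, we iterate (\ref{eigen}) along a single copy.

\begin{theorem}\label{thmlower}
At high temperature, $\tmix\ge(2\kappa)^{-1}n\log n-O(n)$.
\end{theorem}

\begin{proof}
Let $\rho=1-\kappa/n$. The martingale differences $\xi_s=F(c_s)-\ER(F(c_s)\mid\Fc_{s-1})$ are orthogonal, and are $O(1/n)$ because $|c_s-c_{s-1}|\le1/n$. By (\ref{eigen}),
\[
F(c_t)-\rho^tF(c_0)=\sum_{s=1}^t\rho^{t-s}\xi_s+\frac1{n^2}\sum_{s=1}^t\rho^{t-s}R(c_{s-1},1/n).
\]
As $\sum_{j\ge0}\rho^j=n/\kappa$, the first term on the right has second moment $O(1/n)$, and the second term is $O(1/n)$. So there is a constant $K$ such that, for every $t$ and every initial state,
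\[
\ER\left(\bigl(F(c_t)-\rho^tF(c_0)\bigr)^2\right)\le K^2/n.
\]
Note that $F(0)<F(c^*)=0<F(1)$. Let $t$ be the largest integer with $\rho^t\min\{F(1),-F(0)\}\ge3K/\sqrt n$, so that $t=(2\kappa)^{-1}n\log n+O(n)$. By Chebyshev's inequality, $\PR(c_t^+\le c^*)$ and $\PR(c_t^->c^*)$ are both at most $1/9$. Taking $A=\{c>c^*\}$ in (\ref{lower}) gives $d(t)\ge7/18>1/4$.
\end{proof}

\section{Slow mixing at low temperature}
\label{slow}
The argument in \cite{DEY} estimates $\pi$ by Stirling's formula, relates the free energy to $\lambda$, and applies the bottleneck bound. We compare the chain with independent spins instead. We use Hoeffding's inequality \cite{H}: an average of $n$ independent $[0,1]$-valued random variables exceeds its mean by $\eta>0$ or more with probability at most $e^{-2\eta^2n}$.

\begin{theorem}\label{thmslow}
At low temperature, there is $\eta>0$ such that $\tmix\ge\frac14e^{2\eta^2n}$ for all large $n$.
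\end{theorem}

\begin{proof}
Take two fixed points at which $\lambda'<1$. Choose $a$ slightly above the smaller one and $b$ slightly below the larger one. Then $a<b$, and for some $\eta>0$ we have $\lambda(a)<a-\eta$ and $\lambda(b)>b+\eta$. By (\ref{lam}) and the monotonicity of $\lambda$, for large $n$,
\[
P_+(X,i)\le a-\eta\ \text{ if }c(X)\le a,\qquad P_+(X,i)\ge b+\eta\ \text{ if }c(X)\ge b.
\]
Start a process $Y_s$ from all zeros, and at step $s$ set its spin at $I_s$ to $\mathbf 1_{\{U_s\le a-\eta\}}$. Then $X_s^-\le Y_s$ up to and including the first time that $c_s^->a$. Given $I_1,\dots,I_s$, the spins of $Y_s$ are independent with means at most $a-\eta$. Therefore
\[
\PR(c_t^->a)\le\sum_{s=1}^t\PR\bigl(c(Y_s)>a\bigr)\le te^{-2\eta^2n}.
\]
Exchanging the roles of the two spins gives $\PR(c_t^+<b)\le te^{-2\eta^2n}$. Now (\ref{lower}) with $A=\{c>a\}$ and $t=\tmix$ yields $1/2\ge1-2\tmix e^{-2\eta^2n}$.
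\end{proof}

\section{Slower mixing along the critical curve}
\label{critical}
For critical parameters, \cite{DEY} bounds by $O(n^{3/2})$ the burn-in time
\[
\tau_0=\min\{t:|c_t-c^*|\le1/n\},
\]
and predicts the same bound for the mixing time. We prove both statements. The order $n^{3/2}$ was found by Levin et al.\ \cite{LLP} for the Curie--Weiss model and by Samanta et al.\ \cite{SMZ} for its $p$-spin version. The plan of matching first the magnetizations and then the spins comes from \cite{LLP}. Write $v(c)=\lambda(c)-c$, so that by (\ref{lam}),
\begin{equation}\label{drift}
\ER(c_{t+1}-c_t\mid\Fc_t)=v(c_t)/n+O(1/n^2).
\end{equation}

\begin{lemma}\label{cubic}
On the critical curve, $v(c)=O(|c-c^*|^3)$, and there is $\delta>0$ such that $v(y)-v(x)\le-\delta(y-x)^3$ for $0\le x\le y\le1$.
\end{lemma}

\begin{proof}
Since $v(0)>0>v(1)$, the function $v$ changes sign at its only zero $c^*$. As $v'(c^*)=0$, this forces $\lambda''(c^*)=v''(c^*)=0$, and the first claim follows. Let $\ell(c)=\alpha_1+\alpha_2c$, which is positive on $(0,1]$ because $\lambda$ is not constant. On this interval,
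\[
\lambda'=\lambda(1-\lambda)\ell,\qquad\lambda''=\lambda(1-\lambda)\ell^2\left(\alpha_2/\ell^2+1-2\lambda\right).
\]
The last factor vanishes at $c^*$ and has a strictly negative derivative. So $\lambda'$ attains its maximum $1$ on $[0,1]$ only at $c^*$, and $\lambda'''(c^*)<0$. Thus $-v'(c)/(c-c^*)^2$ extends to a positive continuous function on $[0,1]$. Call its minimum $12\delta$, and use $\int_x^y(c-c^*)^2\,dc\ge(y-x)^3/12$.
\end{proof}

\begin{lemma}\label{hit}
Fix $\delta,C>0$. Let $(u_t)$ be an adapted process in $[0,1]$ and let $\tau=\min\{t:u_t\le1/n\}$. Suppose that on $\{t<\tau\}$ the increment $\Delta=u_{t+1}-u_t$ satisfies
\[
|\Delta|\le\frac2n,\qquad\ER(\Delta\mid\Fc_t)\le-\frac{\delta u_t^3}{n}+\frac C{n^2},\qquad\ER(\Delta^2\mid\Fc_t)\ge\frac\delta{n^2}.
\]
Then $\ER(\tau)\le32n^{3/2}/\delta$ for large $n$.
\end{lemma}

\begin{proof}
Put $r=n^{-1/4}$ and $W_t=1/(r+u_t)$. On $\{t<\tau\}$ write $s=r+u_t$. Since $0<s+\Delta\le2s$,
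\[
W_{t+1}-W_t=-\frac{\Delta}{s^2}+\frac{\Delta^2}{s^2(s+\Delta)}\ge-\frac{\Delta}{s^2}+\frac{\Delta^2}{2s^3}.
\]
We have $u_t^3s+r^4/2\ge(u_t^4+r^4)/2\ge s^4/16$ and $s\ge r$, so
\[
n\,\ER(W_{t+1}-W_t\mid\Fc_t)\ge\delta\,\frac{u_t^3s+r^4/2}{s^3}-\frac{Cr^4}{s^2}\ge\frac{\delta r}{16}-Cr^2\ge\frac{\delta r}{32}.
\]
As $0<W_t\le1/r$, summing gives $\ER(\tau\wedge t)\le32n/(\delta r^2)$ for every $t$.
\end{proof}

\begin{theorem}\label{thmcrit}
On the critical curve, $\max_X\ER_X(\tau_0)=O(n^{3/2})$ and $\tmix=\Theta(n^{3/2})$.
\end{theorem}

\begin{proof}
There is a constant $\beta>0$ with $\beta\le P_+\le1-\beta$. So at every step the magnetization moves with probability at least $\beta$ and stays with probability at least $\beta$. A step taken before $\tau_0$ cannot cross $c^*$. By (\ref{drift}) and Lemma \ref{cubic}, we may therefore apply Lemma \ref{hit} to $u_t=|c_t-c^*|$, which proves the first claim.

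Next run two independent copies $X_t,Y_t$ from arbitrary states, and let $u_t=|c(X_t)-c(Y_t)|$. While $u_t\ge2/n$, one step cannot reverse the order of the magnetizations, and exactly one of them moves with probability at least $\beta^2$. So Lemma \ref{hit} applies again, and $u_t\le1/n$ after expected time $O(n^{3/2})$. If the magnetizations are then $x$ and $y=x+1/n$, they agree one step later with probability at least $\beta^2y+\beta^2(1-x)\ge\beta^2$. Repeating after each failure, they agree after expected time $O(n^{3/2})$.

From then on we couple the copies differently. Before each step, pair the vertices with spins $(1,0)$ in $(X_t,Y_t)$ with the equally many vertices with spins $(0,1)$, and pair every other vertex with itself. Update a uniform vertex in $X_t$ and its partner in $Y_t$. The two have the same current spin and the same value of $P_+$, so we may give them the same new spin. The magnetizations remain equal. If the Hamming distance is $2k$, it drops by $2$ with probability at least $2k\beta/n$ and otherwise is unchanged. The copies thus meet after further expected time at most $\sum_{k=1}^n n/(2k\beta)=O(n\log n)$. Taking $Y_0$ stationary, Markov's inequality gives $\tmix=O(n^{3/2})$.

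For the lower bound, let $r=n^{-1/4}$, start with $c_0\in[c^*+r,c^*+2r]$, and put $\sigma=\min\{t:|c_t-c_0|\ge r\}$. Before $\sigma$, each increment of $c_t$ has conditional variance at most $1/n^2$, and conditional mean $O(r^3/n)$ by (\ref{drift}) and Lemma \ref{cubic}. For $t=\lfloor\eta n^{3/2}\rfloor$ with a small constant $\eta>0$, this gives
\[
\|c_{t\wedge\sigma}-c_0\|_{L^2}\le\sqrt t/n+O(tr^3/n)\le\bigl(\sqrt\eta+O(\eta)\bigr)r\le r/3.
\]
Hence $\PR(c_t\le c^*)\le\PR(\sigma\le t)\le1/9$. In the same way $\PR(c_t>c^*)\le1/9$ when $c_0\in[c^*-2r,c^*-r]$, and (\ref{lower}) gives $d(t)\ge7/18$.
\end{proof}

\section{Generalizations and future work}
Sections \ref{linear}--\ref{slow} use only that $P_+=q(S/n,1/n)$ is non-decreasing in $S$ for some analytic $q:\R^2\to(0,1)$. They therefore cover the larger cliques proposed in \cite{DEY}. If the exponent of $\pi$ is $\sum_{k=1}^M\alpha_kn^{-k}\binom{\omega(X)}{k+1}$ with all $\alpha_k\ge0$, then the exponent in $q$ becomes
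\[
\sum_{k=1}^M\frac{\alpha_k}{k!}\,c(c-h)\cdots(c-(k-1)h),
\]
and Theorems \ref{thmupper}--\ref{thmslow} hold with the same proofs.

The leading constants in Theorems \ref{thmupper} and \ref{thmlower} differ by a factor of $2$. The lower one agrees with the cutoff location in \cite{LLP} and \cite{J}, and it would be interesting to reach it from above by an equally short argument. As in \cite{DEY}, we have not considered the boundary parameters at which $\lambda$ has an attracting fixed point together with a second fixed point of slope $1$.

\end{document}
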